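# Maximal monotonicity and the isoperimetric inequality

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper asks how much area is needed to fill a closed curve that lies in a maximal monotone set. Throughout, $E$ is a nonzero real reflexive Banach space, and a set *over* $E$ is a subset of $E\times E^*$.

The question is suggested by two devices from Simons's paper [12]. The "big convexification" allows one to average points of a maximal monotone set $M$. The "perfect square criterion" leads from the average back to $M$, for an arbitrary reflexive norm. In a convex set, averaging contracts a loop of length $L$ across a disc of area at most $L^2$. *Can the two devices be alternated so as to do the same in $M$, up to a constant?*

If $E$ is a Hilbert space, then $M$ is a Lipschitz retract of $E\times E^*$ by Minty's theorem [10], and the answer is clearly yes. That argument is unavailable whenever $E$ is not isomorphic to a Hilbert space. Indeed, $E$ then has an uncomplemented closed subspace $F$ by [8], and the maximal monotone set $F\times F^\perp$ is not a Lipschitz retract by [7].

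The answer turns out to be governed by the unconditionality of martingale differences (UMD). Write $\operatorname{Fill}_M(\gamma)$ for the limit, as $\delta\to0$, of the infimum of the areas of the discs that span $\gamma$ and stay within distance $\delta$ of $M$. We prove in Theorem 9 that *if $E$ is UMD then there is a constant $C$ such that*

$$\operatorname{Fill}_M(\gamma)\le C\operatorname{length}(\gamma)^2$$

*for every maximal monotone set $M$ over $E$ and every loop $\gamma$ in $M$.* This covers the spaces $L^p$, the Sobolev spaces $W^{k,p}$ and the Schatten classes, for $1<p<\infty$. We prove in Theorem 14 that *if $E$ is not UMD then some maximal monotone set $M$ over $\ell^2(E)$ contains a Euclidean circle $\gamma$ with $\operatorname{Fill}_M(\gamma)=\infty$.* Together these results characterize the UMD spaces among reflexive spaces (Theorem 15).

The main step towards Theorem 9 is Theorem 7, which says that confining a map on the lattice half-plane to $M$ increases the energy needed by at most a constant factor. The averages in its proof are taken with the kernel of the square root of the second difference operator. For that kernel, monotonicity controls the sum of all the errors made in returning to $M$. For Theorem 14, we turn a badly behaved martingale into a bounded differential form whose integral over every admissible disc is large.

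We have not found this question in the literature. Topological connectedness properties of subdifferentials were studied by Veselý [13] and De Bernardi [2]. The closest link with UMD that we know is due to Kalton, Konyagin and Veselý [6], who showed that a continuous quadratic form is a difference of continuous convex functions exactly when its generating operator is UMD. Alternating an average with a projection is familiar from the scheme of Merriman, Bence and Osher [9]. Transplanting a martingale to the plane by rapid oscillations goes back to Bourgain [1]; see also [3]. Our sets are built from a Lipschitz profile with values in a Hilbert space, as are Yang's counterexamples to the sum conjecture [15].

Remark 16 records two refinements that we have not proved.

## Notation, and the results that we quote

Let $B:=E\times E^*$, normed by $\|(x,x^*)\|^2:=\|x\|^2+\|x^*\|^2$. For $b=(x,x^*)$ and $b'=(y,y^*)$, put

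$$Q(b):=\langle x,x^*\rangle\quad\text{and}\quad\lfloor b,b'\rfloor:=\langle x,y^*\rangle+\langle y,x^*\rangle.$$

Then $Q(b+b')=Q(b)+\lfloor b,b'\rfloor+Q(b')$, $|\lfloor b,b'\rfloor|\le\|b\|\|b'\|$ and $|Q(b)|\le\frac12\|b\|^2$. A set $M\subset B$ is monotone when $Q\ge0$ on $M-M$.

We need one half of the perfect square criterion, [12, Theorem 9].

**Theorem 1.** *Let $M\subset B$ be maximal monotone and $b\in B$. Then there exists $m\in M$ such that*

$$\tfrac12\|m-b\|^2+Q(m-b)=0.\tag{1.1}$$

If $0\in M$, then $Q(m)\ge0$ and (1.1) give $\frac12\|m-b\|^2\le\frac12\|b\|^2+\|b\|\|m-b\|$. Hence

$$\|m-b\|\le3\|b\|.\tag{1.2}$$

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. The space $E$ is *UMD* if there is a constant $\beta$ such that

$$\Big\|\sum_{k\in\mathcal N}\varepsilon_kx_k\Big\|_{L^2}\le\beta\Big\|\sum_{k=1}^N\varepsilon_kx_k\Big\|_{L^2}$$

whenever $\mathcal N\subset\{1,\dots,N\}$ and each $x_k$ is an $E$-valued function of $\varepsilon_1,\dots,\varepsilon_{k-1}$. This is equivalent to the usual definition. The property passes to $E^*$, $B$, $\ell^2(E)$ and their complexifications, with constants depending only on $\beta$. See [5, Chapter 4].

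The first part of the next theorem is the boundedness of the Hilbert transform. The second is the vector-valued Mikhlin theorem. See [5, Chapter 5] and [16].

**Theorem 2.** *Let $X$ be a complex UMD space. The following are Fourier multipliers on $L^2(\mathbb R^2;X)$:*

*(a) the indicator function of a coordinate half-plane;*

*(b) any smooth scalar function $m$ on $\mathbb R^2\setminus\{0\}$ such that $|\xi|^{|\alpha|}|\partial^\alpha m(\xi)|$ is bounded for each $\alpha\in\{0,1\}^2$.*

*Their norms are bounded in terms of the UMD constant of $X$ and the bounds in (b).*

For $b,b'\in B$, let $\|b\wedge b'\|$ be the supremum of $\varphi(b)\varphi'(b')-\varphi(b')\varphi'(b)$ over $\varphi,\varphi'$ in the unit ball of $B^*$. This is Gromov's mass\* [4]. Clearly

$$\|b\wedge b'\|\le2\|b\|\|b'\|\le\|b\|^2+\|b'\|^2.$$

**Definition 3.** A *loop* is a closed rectifiable curve. A *disc* is a Lipschitz map $u\colon U\to B$, where $U\subset\mathbb R^2$ is compact and convex with nonempty interior. It *spans* the loop $\gamma$ if $u|_{\partial U}$ is a parametrization of $\gamma$, pauses being allowed. Since $B$ is reflexive, $u$ is differentiable almost everywhere, and we put

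$$\operatorname{area}(u):=\int_U\|\partial_1u\wedge\partial_2u\|.$$

For a loop $\gamma$ in a set $M\subset B$, we put

$$\operatorname{Fill}_M(\gamma):=\sup_{\delta>0}\ \inf\big\{\operatorname{area}(u)\colon\ u\text{ spans }\gamma\text{ and }\operatorname{dist}(u,M)\le\delta\text{ on }U\big\}.$$

Filling in a thickening of a space is customary in metric geometry; see [14]. Here the bound must be independent of the thickness.

## The square root of the second difference

This section contains the two facts that we need about our averaging operator. The first is algebraic, and the second is the only place where Theorem 2 is used.

Let $X$ be a Banach space, and let $a_k:=4/\big(\pi(4k^2-1)\big)$ for integers $k\ne0$. For $f\in\ell^2(\mathbb Z;X)$, define

$$\nabla f(j):=f(j+1)-f(j)\quad\text{and}\quad\Lambda f(j):=\sum_{k\ne0}a_k\big(f(j)-f(j+k)\big).$$

The $a_k$ are positive and have sum $4/\pi$. Thus $\Lambda=\frac4\pi(I-P)$, where $P$ is convolution with a probability measure. In particular, $\|\Lambda\|\le3$, and $e^{-s\Lambda}$ is a contraction for $s\ge0$. The Fourier series of $|\sin(\theta/2)|$ shows that $\Lambda$ has symbol

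$$\lambda(\theta):=2|\sin(\theta/2)|=|e^{i\theta}-1|.$$

We extend $Q$ and $\lfloor\cdot,\cdot\rfloor$ to $\ell^2(\mathbb Z;B)$ by summing over $\mathbb Z$. The following "square root lemma" explains the choice of $\Lambda$.

**Lemma 4.** *Let $f\in\ell^2(\mathbb Z;B)$.*

*(a) $Q(\Lambda f)=Q(\nabla f)$.*

*(b) If the values of $f$ lie in a monotone set, then $\lfloor\Lambda f,f\rfloor\ge0$.*

**Proof.** Since $a_k=a_{-k}$, the operator $\Lambda$ is symmetric for $\lfloor\cdot,\cdot\rfloor$. Comparison of symbols gives $\Lambda^2f(j)=2f(j)-f(j+1)-f(j-1)$. Hence $Q(\Lambda f)=\frac12\lfloor\Lambda^2f,f\rfloor=Q(\nabla f)$, by summation by parts. For (b), symmetrization gives

$$\lfloor\Lambda f,f\rfloor=\sum_j\sum_{k\ne0}a_k\,Q\big(f(j)-f(j+k)\big).\qquad\blacksquare$$

For a continuous piecewise affine path $w\colon[0,T]\to\ell^2(\mathbb Z;X)$, write

$$\|Dw\|_T^2:=\int_0^T\big(\|w'\|^2+\|\nabla w\|^2\big)\,ds.$$

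**Lemma 5.** *Let $X$ be UMD. There exists $K\ge1$, depending only on the UMD constant of $X$, such that for every $T>0$ and every such path with $w(0)=0$,*

$$\|Dw\|_T^2\le K^2\int_0^T\|w'+\Lambda w\|^2\,ds.\tag{5.1}$$

**Proof.** We may suppose that $X$ is complex. We first show that

$$m(\theta,\sigma):=\frac{h(\theta)}{i\sigma+\lambda(\theta)}$$

is a multiplier on $L^2(\mathbb Z\times\mathbb R;X)$, both for $h(\theta)=\lambda(\theta)$ and for $h(\theta)=e^{i\theta}-1$.

Choose a smooth function $\chi$, supported in $[-4,4]$, such that $\sum_k\chi(\theta+2\pi k)^3=1$. On each half-plane $\pm\theta>0$, the function $\chi m$ agrees with a function of the form

$$\frac{h_\pm(\theta)}{i\sigma\pm2\sin(\theta/2)},$$

where $h_\pm$ is smooth, is supported in $[-4,4]$ and vanishes at $0$. For $|\theta|\le4$, the modulus of the denominator is comparable to $|(\theta,\sigma)|$. Differentiation shows that both functions satisfy the hypothesis of Theorem 2(b). With Theorem 2(a), it follows that $\chi m$ is a multiplier on $L^2(\mathbb R^2;X)$.

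Let $\check\chi$ be the Schwartz function with Fourier transform $\chi$, and let $Y:=L^2(\mathbb R;X)$. The operators

$$f\mapsto\sum_jf(j)\check\chi(\cdot-j)\quad\text{and}\quad g\mapsto(\check\chi*g)|_{\mathbb Z}$$

are bounded between $\ell^2(\mathbb Z;Y)$ and $L^2(\mathbb R;Y)$, by Schur's test. Apply the first, then the multiplier $\chi m$, and then the second. The composition has symbol $\sum_k\chi(\theta+2\pi k)^3m=m$, as required.

Thus $\Lambda v$ and $\nabla v$, and so also $v'$, are controlled by $v'+\Lambda v$. That is,

$$\int_{\mathbb R}\big(\|v'\|^2+\|\nabla v\|^2\big)\le K^2\int_{\mathbb R}\|v'+\Lambda v\|^2\qquad\big(v\in W^{1,2}(\mathbb R;\ell^2(\mathbb Z;X))\big).\tag{5.2}$$

Extend $w$ by $0$ for $s<0$ and by $e^{-(s-T)\Lambda}w(T)$ for $s>T$. The extension and its derivative are bounded, and $w'+\Lambda w$ vanishes outside $[0,T]$. For $\eta>0$, apply (5.2) to $v:=e^{-\eta s}w$. We have

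$$v'+\Lambda v=e^{-\eta s}(w'+\Lambda w)-\eta v\quad\text{and}\quad\int_{\mathbb R}\|\eta v\|^2=O(\eta).$$

Letting $\eta\to0$ gives (5.1). $\blacksquare$

## Averaging inside a maximal monotone set

Let $\mathbb H:=\mathbb Z\times\{0,1,2,\dots\}$. The *energy* of a map $u\colon\mathbb H\to B$ is

$$\mathcal E(u):=\sum_{(j,k)\in\mathbb H}\big(\|u(j+1,k)-u(j,k)\|^2+\|u(j,k+1)-u(j,k)\|^2\big).$$

**Definition 6.** A set $M\subset B$ has the *Dirichlet property with constant $C$* if the following holds. Whenever $u\colon\mathbb H\to B$ is constant outside a finite set and maps $\mathbb Z\times\{0\}$ into $M$, there exists $c\colon\mathbb H\to M$ such that

$$c=u\text{ on }\mathbb Z\times\{0\}\quad\text{and}\quad\mathcal E(c)\le C\,\mathcal E(u).$$

The next theorem is the central result of the paper. The map $c$ is constructed one row at a time, so no compactness or fixed-point argument is involved.

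**Theorem 7.** *Let $E$ be UMD, and let $K$ be the constant of Lemma 5 for $X=B$. Then every maximal monotone set over $E$ has the Dirichlet property with constant $441K^4$.*

**Proof.** Let $M$ be maximal monotone and $u$ be as in Definition 6. After a translation, $u$ has finite support and $0\in M$. Regard the $k$th row of $u$ as an element $u(k)$ of $\ell^2(\mathbb Z;B)$, and interpolate affinely between consecutive integers. Put $A:=\mathcal E(u)^{1/2}$. By convexity, $\|Du\|_T\le A$ for all $T$. Choose $\tau>0$ such that $1/\tau$ is an integer and $\tau K\le1/36$.

We define $c(s)$, with values in $M$, and $w(s):=c(s)-u(s)$ for $s=0,\tau,2\tau,\dots$. Start with $c(0):=u(0)$. Given $c(s)$, apply Theorem 1 to each coordinate of $u(s+\tau)+(I-\tau\Lambda)w(s)$. This gives a row $c(s+\tau)$ of points of $M$ such that

$$w(s+\tau)=(I-\tau\Lambda)w(s)+\tau\nu(s),\quad\text{where}\quad\tfrac12\|\nu(s)\|^2+Q\big(\nu(s)\big)=0.\tag{7.1}$$

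By (1.2), all these rows are square-summable. On each interval $[s,s+\tau)$, extend $c$ and $w$ affinely and let $\nu$ be constant. Then $c=u+w$ on $[0,\infty)$.

Let $T$ be any positive integer such that $u=0$ on $[T,\infty)$. Put

$$g:=w'+\Lambda w,\qquad G:=\Big(\int_0^T\|g\|^2\Big)^{1/2},\qquad W:=\|Dw\|_T.$$

From Lemma 5, $W\le KG$. We estimate $\int_0^TQ(g)$ from above and from below.

For $s<t<s+\tau$, (7.1) gives $g(t)-\nu(t)=\Lambda\big(w(t)-w(s)\big)$. So the norm of $g-\nu$ in $L^2(0,T)$ is at most $3\tau W\le G/12$, and that of $\nu$ is at most $2G$. Also from (7.1),

$$\tfrac12\|g\|^2+Q(g)=\tfrac12\big(\|g\|^2-\|\nu\|^2\big)+\tfrac12\lfloor g-\nu,g+\nu\rfloor\le\|g-\nu\|\big(\|g\|+\|\nu\|\big).$$

The integral of the right-hand side is at most $G^2/4$. Hence

$$\int_0^TQ(g)\le-\tfrac14G^2.\tag{7.2}$$

On the other hand, Lemma 4(a) and the symmetry of $\Lambda$ give

$$Q(g)=Q(w')+Q(\nabla w)+\tfrac12\tfrac{d}{dt}\lfloor\Lambda w,w\rfloor.$$

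Now $w(0)=0$, and $w(T)=c(T)$ has its values in $M$. So Lemma 4(b) shows that the last term has nonnegative integral. Next, $Q(w')=Q(c')-Q(u')-\lfloor u',w'\rfloor$, and similarly for $\nabla w$. Therefore

$$\int_0^TQ(g)\ge\int_0^T\big(Q(c')+Q(\nabla c)\big)-\tfrac12A^2-AW.\tag{7.3}$$

By monotonicity, $Q(c')\ge0$, and $Q(\nabla c(s))\ge0$ whenever $s$ is a multiple of $\tau$. If $t=s+\vartheta\tau$ with $0<\vartheta<1$, then

$$\begin{aligned}Q\big(\nabla c(t)\big)&=(1-\vartheta)Q\big(\nabla c(s)\big)+\vartheta Q\big(\nabla c(s+\tau)\big)-\vartheta(1-\vartheta)\tau^2Q\big(\nabla c'(t)\big)\\&\ge-\tfrac12\tau^2\|c'(t)\|^2\ge-\tau^2\big(\|u'(t)\|^2+\|w'(t)\|^2\big).\end{aligned}$$

Combining this with (7.2) and (7.3),

$$\tfrac14G^2\le\tfrac12A^2+AW+\tau^2(A^2+W^2).$$

Since $W\le KG$ and $\tau K\le1/36$, it follows that $G^2/5\le A^2+KAG$. Thus $G\le6KA$, and so

$$\|Dc\|_T\le A+W\le7K^2A.\tag{7.4}$$

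Finally, we keep only the rows of $c$ at integer heights. Since $\|\nabla\|\le2$,

$$\|c(k+1)-c(k)\|^2\le\int_k^{k+1}\|c'\|^2\quad\text{and}\quad\|\nabla c(k)\|^2\le\int_k^{k+1}\big(2\|\nabla c\|^2+8\|c'\|^2\big).$$

Summing over $k$ and letting $T\to\infty$ in (7.4), we obtain $\mathcal E(c)\le9\cdot49K^4A^2$. $\blacksquare$

## The isoperimetric inequality

A map of small energy can have a few long edges, and near these its interpolation may be far from $M$. We remove such places with the classical argument of Courant and Lebesgue. The *Dirichlet integral* of a map $c$ on a plane domain is $\int(\|\partial_1c\|^2+\|\partial_2c\|^2)$. It is an upper bound for the area.

**Lemma 8.** *Let $M\subset B$ have the Dirichlet property with constant $C$, and let $\gamma$ be a loop in $M$ of length $L$. Then $\operatorname{Fill}_M(\gamma)\le(2C+2)L^2$.*

**Proof.** Put $\Theta:=(2C+2)L^2$. We may suppose that $L>0$, that $\gamma$ is parametrized by arc length on $[0,L]$, and that $\gamma(0)=\gamma(L)=0$. Extend $\gamma$ by $0$ to $\mathbb R$.

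Let $0<\epsilon<\delta$. Choose in turn an integer $m\ge8\Theta/\delta^2$, a number $R>4$ with $2\pi\Theta/\log(R/4)<\epsilon^2$, and a positive integer $n$ with

$$R^{m^2+1}L/n\le\epsilon.$$

Let $\gamma_n(y):=\gamma(Ly/n)$ and $u(j,k):=(1-k/n)_+\gamma_n(j)$. Then $\mathcal E(u)\le2L^2$. Take $c$ as in Definition 6, and extend it bilinearly to each unit cell of the upper half-plane. By convexity, its Dirichlet integral is at most $\mathcal E(c)\le2CL^2$.

Extend $c$ to $H:=\mathbb R\times[-1,\infty)$ by interpolating affinely between $c(y,0)$ and $c(y,-1):=\gamma_n(y)$. On the added strip, $c$ is within $L/n$ of $M$, and its Dirichlet integral is at most $2L^2/n$. Thus $c$ is Lipschitz on $H$, with Dirichlet integral at most $\Theta$.

For $p\in H$, let $\ell(p,r)$ be the length of the image under $c$ of the arc $\{z\in H\colon|z-p|=r\}$. By the Cauchy–Schwarz inequality,

$$\int_0^\infty\ell(p,r)^2\,\frac{dr}r\le2\pi\Theta.\tag{8.1}$$

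Call a cell of the upper half-plane *bad* if the image of one of its sides has length greater than $\delta/2$. There are at most $m$ bad cells, and $\operatorname{dist}(c,M)\le\delta$ outside them.

The centres of the bad cells determine fewer than $m^2$ distances. So there exists $\rho\in\{R,R^2,\dots,R^{m^2}\}$ such that none of these distances lies in $(\rho,R\rho]$. Choose a maximal set of centres whose mutual distances exceed $\rho$, and therefore exceed $R\rho$. Each bad cell lies in the open ball of radius $2\rho$ about a chosen centre.

For each chosen centre $p$, (8.1) provides $r_p\in(2\rho,R\rho/2)$ with $\ell(p,r_p)\le\epsilon$. The convex sets

$$U_p:=\{z\in H\colon|z-p|\le r_p\}$$

are disjoint, and their interiors cover the bad cells. By the choice of $n$, the image of any straight part of $\partial U_p$ has length at most $\epsilon$. So $c|_{\partial U_p}$ has length at most $2\epsilon$.

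Replace $c$ on $U_p$ by the cone over $c|_{\partial U_p}$ with vertex at a point of $c(\partial U_p)$. This cone has area at most $4\epsilon^2$ and lies within $\delta+\epsilon$ of $M$.

It remains to close the surface at infinity. Let $o:=(0,-1)$. By (8.1), there exists $r>n$ such that $\ell(o,r)\le\epsilon$ and all the $U_p$ lie in $\{|z-o|<r\}$. Both ends of the corresponding semicircle are mapped to $0$. For $z$ on this semicircle and $1\le t\le2$, redefine

$$c\big(o+t(z-o)\big):=(2-t)c(z).$$

This collar has area at most $\epsilon^2$ and lies within $\epsilon$ of $0\in M$.

The resulting map on $\{z\in H\colon|z-o|\le2r\}$ spans $\gamma$, lies within $2\delta$ of $M$, and has area at most $\Theta+(4m+1)\epsilon^2$. Since $m$ does not depend on $\epsilon$, we may let $\epsilon\to0$ and then $\delta\to0$. $\blacksquare$

**Theorem 9.** *Let $E$ be UMD. There is a constant $C$, depending only on the UMD constant of $E$, such that*

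$$\operatorname{Fill}_M(\gamma)\le C\operatorname{length}(\gamma)^2$$

*for every maximal monotone set $M$ over $E$ and every loop $\gamma$ in $M$.*

**Proof.** Combine Theorem 7 and Lemma 8, with $C:=882K^4+2$. $\blacksquare$

In finite dimensions we can pass to a Sobolev surface in $M$ itself. The constant is still that of Theorem 9, so for $E=\ell^p_d$ with $1<p<\infty$ it is independent of $d$.

**Corollary 10.** *In Theorem 9, let $E$ be finite-dimensional, and parametrize $\gamma$ with constant speed on $[0,1]$ and as a constant outside $[0,1]$. Then $\gamma$ is the trace of an $M$-valued $W^{1,2}_{\rm loc}$ map on the closed upper half-plane whose Dirichlet integral is at most $C\operatorname{length}(\gamma)^2$.*

**Proof.** Let $c$ be the map on $H$ in the proof of Lemma 8, before any cones are inserted, and put $c_n(y,s):=c(ny,ns-1)$. These maps have the required trace and satisfy the required bound.

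On each cell, $\operatorname{dist}(c,M)^2$ is at most twice the sum of the squared lengths of the images of the sides. With the estimate on the strip, this gives $\int\operatorname{dist}(c_n,M)^2=O(n^{-2})$. By Poincaré's inequality and Rellich's theorem, a subsequence converges almost everywhere, and weakly in $W^{1,2}$ on bounded half-discs. Since $M$ is closed and the Dirichlet integral is weakly lower semicontinuous, the limit has the stated properties. $\blacksquare$

## Circles that cannot be filled — I

We now turn to the converse. In this section we convert a failure of the UMD property into a family of differential forms on the plane. Monotone sets reappear in the next section.

**Lemma 11.** *Suppose that $E$ is not UMD, and let $\kappa_0>0$. Then there exist $B$-valued functions $v_k$ of $\varepsilon_1,\dots,\varepsilon_{k-1}$, for $1\le k\le N$, such that*

$$\Big\|\sum_{k=1}^N\varepsilon_kv_k\Big\|_{L^2}\le1\quad\text{and}\quad\sum_{k=1}^N\big(-\mathbb E\,Q(v_k)\big)_+\ge\kappa_0.$$

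**Proof.** Choose $x_k$ and $\mathcal N$ such that $\|\sum_{k=1}^N\varepsilon_kx_k\|_{L^2}=1$ and $\|\sum_{k\in\mathcal N}\varepsilon_kx_k\|_{L^2}>5\kappa_0$. There is an $E^*$-valued function $x^*$ of $\varepsilon_1,\dots,\varepsilon_N$, of norm $1$ in $L^2$, whose pairing with the second sum is less than $-5\kappa_0$.

Write $x^*-\mathbb Ex^*=\sum_k\varepsilon_kx_k^*$, where $x_k^*$ depends only on $\varepsilon_1,\dots,\varepsilon_{k-1}$. This sum has norm at most $2$, and $\sum_{k\in\mathcal N}\mathbb E\langle x_k,x_k^*\rangle<-5\kappa_0$. Take $v_k:=(x_k,x_k^*)/\sqrt5$. $\blacksquare$

**Lemma 12.** *Suppose that $E$ is not UMD, and let $\kappa_0>0$. Then there exist a finite uniform probability space $\Omega$, finite sets $\mathcal T^-\subset\mathcal T$, and numbers $\kappa\ge\kappa_0$ and $\kappa_S>0$ for $S\in\mathcal T^-$, with the following property. To each $S\in\mathcal T$ one can assign*

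$$b_S=(x_S,x_S^*)\in L^2(\Omega;E)\times L^2(\Omega;E^*),$$

*together with a smooth function $\psi_S$ and a smooth one-form $\alpha_S$, both compactly supported in $\{z\in\mathbb R^2\colon|z|<2\}$, so that:*

*(a) for $S,S'\in\mathcal T^-$, $\langle x_S,x_{S'}^*\rangle$ equals $-\kappa_S$ if $S=S'$, and $0$ otherwise;*

*(b) $\alpha_S=d\psi_S$ for $S\notin\mathcal T^-$;*

*(c) $\sum_{S\in\mathcal T}b_S\,\alpha_S=\omega_1\,dz_1+\omega_2\,dz_2$, where $\|\omega_1(z)\|+\|\omega_2(z)\|\le5$ for all $z$;*

*(d) $\sum_{S\in\mathcal T^-}\kappa_S\big(\psi_S(z)-\psi_S(z')\big)^2\le\kappa|z-z'|^2$ for all $z,z'$;*

*(e) $\sum_{S\in\mathcal T^-}\kappa_S\int_{\mathbb R^2}d\psi_S\wedge\alpha_S\ge\kappa/4$.*

**Proof.** Take $v_1,\dots,v_N$ from Lemma 11, and put

$$\kappa_k:=-\mathbb E\,Q(v_k),\qquad\mathcal N:=\{k\colon\kappa_k>0\},\qquad\kappa:=\sum_{k\in\mathcal N}\kappa_k.$$

We first construct Lipschitz functions and bounded measurable forms, and smooth them at the end.

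Define

$$\psi(z):=\min\big\{\operatorname{dist}(z_2,\tfrac1{2N}\mathbb Z),\ z_1,\ 1-z_1\big\}$$

on $[0,1]^2$, and $\psi:=0$ elsewhere. This function is $1$-Lipschitz. Divide $[0,1]^2$ into squares of side $1/(4N)$. On each of these outside the first and last columns, $d\psi$ is constantly $dz_2$ or constantly $-dz_2$.

We define families of squares $\mathcal T_1,\dots,\mathcal T_{N+1}$, starting with $\mathcal T_1:=\{[0,1]^2\}$. Let $k\le N$ and $S=p+h[0,1]^2\in\mathcal T_k$, and divide $S$ into $(4N)^2$ equal squares.

- If $k\notin\mathcal N$, put $\psi_S(p+hz):=h\psi(z_1,z_2)$ and $\alpha_S:=d\psi_S$. The *children* of $S$ are the small squares outside the first and last columns.
- If $k\in\mathcal N$, put $\psi_S(p+hz):=h\psi(z_2,z_1)$ and $\alpha_S:=(\partial_1\psi_S)\,dz_2$. The *children* of $S$ are the small squares outside the first and last rows.

In either case, $|\alpha_S|\le1$, $\alpha_S$ vanishes off $S$, and on each child $S'$ we have $\alpha_S=\operatorname{sg}(S')\,dz_2$ for some sign $\operatorname{sg}(S')$. Let $\mathcal T_{k+1}$ consist of all the children of members of $\mathcal T_k$. Their total area is $(1-\frac1{2N})^k\ge\frac12$. Put

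$$\mathcal T:=\bigcup_{k\le N}\mathcal T_k,\qquad\mathcal T^-:=\bigcup_{k\in\mathcal N}\mathcal T_k,\qquad\kappa_S:=\kappa_k\ \text{ for }S\in\mathcal T_k.$$

Then (b) holds.

Let $\Omega:=\{-1,1\}^{\mathcal T}$, with coordinate functions $r_S$. If $S\in\mathcal T_k$, let $S_1\supset\dots\supset S_k=S$ be its chain of ancestors, and define

$$b_S:=r_S\,v_k(\varepsilon_1,\dots,\varepsilon_{k-1}),\quad\text{where}\quad\varepsilon_j:=\operatorname{sg}(S_{j+1})\,r_{S_j}.\tag{12.1}$$

These $\varepsilon_j$ are independent uniform signs, so $\langle x_S,x_S^*\rangle=-\kappa_k$. Suppose that $S'\in\mathcal T_l$ with $l\le k$ and $S'\ne S$. Changing the sign of $r_S$ reverses $b_S$ and leaves $b_{S'}$ unchanged. Hence $\langle x_S,x_{S'}^*\rangle=\langle x_{S'},x_S^*\rangle=0$, which proves (a).

For almost every $z\in[0,1]^2$, the members of $\mathcal T$ that contain $z$ form a chain $S_1\supset\dots\supset S_k$. With the notation of (12.1),

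$$\sum_{S\in\mathcal T}b_S\,\alpha_S(z)=\Big(\sum_{j<k}\varepsilon_jv_j\Big)dz_2+b_{S_k}\alpha_{S_k}(z).$$

The partial sums of the martingale in Lemma 11 have norm at most $1$, and its differences have norm at most $2$. So $\|\omega_1\|\le2$ and $\|\omega_2\|\le3$, which gives (c) almost everywhere.

For each $k$, the functions $\psi_S$ with $S\in\mathcal T_k$ are $1$-Lipschitz and are supported in squares with disjoint interiors. Cutting the segment $[z,z']$ where it crosses the sides of these squares, we see that

$$\sum_{S\in\mathcal T_k}\big(\psi_S(z)-\psi_S(z')\big)^2\le|z-z'|^2.$$

This gives (d).

If $k\in\mathcal N$, then

$$\sum_{S\in\mathcal T_k}\int d\psi_S\wedge\alpha_S=\sum_{S\in\mathcal T_k}\int(\partial_1\psi_S)^2\ge\tfrac12,$$

because $|\partial_1\psi_S|=1$ on the children of $S$. So (e) holds with $\kappa/2$ in place of $\kappa/4$.

Finally, convolve all the $\psi_S$ and $\alpha_S$ with one smooth probability density supported near $0$. This preserves (b), and it preserves (c) and (d) by convexity. As the support shrinks, the smoothed $d\psi_S$ and $\alpha_S$ converge in $L^2$. Hence (e) and the condition on the supports hold when it is small enough. $\blacksquare$

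## Circles that cannot be filled — II

We use the functions $\psi_S$ to define a maximal monotone set, and the forms $\alpha_S$ to bound the area of discs near it. Stokes's formula will be applied in the form

$$\int_Udf\wedge dg=\int_{\partial U}f\,dg,$$

which is valid for real Lipschitz functions $f$ and $g$.

**Lemma 13.** *Suppose that $E$ is not UMD, and let $\kappa_0>0$. Then there exist $n\ge1$, a maximal monotone set $M$ over $E_1:=\ell^2_n(E)$, and a linear map $\iota\colon\mathbb R^2\to E_1\times E_1^*$ with $\|\iota z\|=\sqrt2|z|$, such that the circle $\gamma:=\iota\{|z|=2\}$ lies in $M$ and*

$$\operatorname{Fill}_M(\gamma)\ge\sqrt{\kappa_0}/12.$$

**Proof.** Use the notation of Lemma 12. Let $E_1$ be the $\ell^2$-sum of $E$, $E$ and $L^2(\Omega;E)$, which is isometric to some $\ell^2_n(E)$. We regard $x_S$ and $x_S^*$ as elements of $E_1$ and $E_1^*$. Choose unit vectors $e_1,e_2$ in the first two summands, and norming functionals $e_1^*,e_2^*$ supported on those summands. Put

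$$\iota z:=(z_1e_1+z_2e_2,\ z_1e_1^*+z_2e_2^*).$$

By Lemma 12(a), the vectors $e_1,e_2$ and $x_S$, for $S\in\mathcal T^-$, are linearly independent. Let $F$ be their span. For $x=z_1e_1+z_2e_2+\sum_{S\in\mathcal T^-}t_Sx_S$, define $Ax\in F^*$ by

$$\langle e_i,Ax\rangle:=z_i\quad\text{and}\quad\langle x_S,Ax\rangle:=\kappa_S\big(t_S+2\kappa^{-1/2}\psi_S(z)\big).$$

Let $\Delta$ denote the difference between the values at two points of $F$. From Lemma 12(d),

$$\langle\Delta x,\Delta Ax\rangle=|\Delta z|^2+\sum_{S\in\mathcal T^-}\kappa_S\Big(\big(\Delta t_S+\kappa^{-1/2}\Delta\psi_S\big)^2-\kappa^{-1}(\Delta\psi_S)^2\Big)\ge0.$$

So the set

$$M:=\{(x,x^*)\in F\times E_1^*\colon\ x^*|_F=Ax\}$$

is monotone. It contains $\gamma$, since all the $\psi_S$ vanish on $\{|z|=2\}$.

Suppose that $(y,y^*)$ is monotonically related to $M$. Since $M$ is invariant under addition of $\{0\}\times F^\perp$, we have $y\in F$. Testing with $x=y+th$, where $h\in F$ and $t\downarrow0$, and using the continuity of $A$, we obtain $y^*|_F=Ay$. Thus $M$ is maximal monotone.

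For any $b=(x,x^*)\in E_1\times E_1^*$, let $z(b):=(\langle x,e_1^*\rangle,\langle x,e_2^*\rangle)$. By Lemma 12(a),

$$b\in M\text{ and }S\in\mathcal T^-\quad\Longrightarrow\quad\lfloor b,b_S\rfloor=2\kappa_S\kappa^{-1/2}\psi_S\big(z(b)\big).\tag{13.1}$$

Now let $u\colon U\to E_1\times E_1^*$ be a disc that spans $\gamma$, with the positive orientation, and lies within $\delta$ of $M$. Put $Z:=z\circ u$ and $Y_S:=\lfloor u,b_S\rfloor$, and let

$$I:=\sum_{S\in\mathcal T}\int_UdY_S\wedge Z^*\alpha_S,$$

where $Z^*$ denotes pull-back. The sum of the integrands is $\sum_{i=1}^2\lfloor du,\omega_i(Z)\rfloor\wedge dZ_i$. So Lemma 12(c) gives

$$I\le5\operatorname{area}(u).\tag{13.2}$$

If $S\notin\mathcal T^-$, then $Z^*\alpha_S=d(\psi_S\circ Z)$, and $\psi_S\circ Z$ vanishes on $\partial U$. By Stokes's formula, the corresponding term of $I$ is zero.

If $S\in\mathcal T^-$, write

$$Y_S=2\kappa_S\kappa^{-1/2}\,\psi_S\circ Z+h_S.$$

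Both sides of the equation in (13.1) are Lipschitz functions of $b$. Hence $|h_S|\le C_1\delta$, where $C_1$ is independent of $u$ and $\delta$. The coefficients of $\alpha_S$ vanish on $Z(\partial U)$, so Stokes's formula gives

$$\Big|\int_Udh_S\wedge Z^*\alpha_S\Big|=\Big|\int_Uh_S\,Z^*d\alpha_S\Big|\le C_1\delta\,\|d\alpha_S\|_\infty\operatorname{area}(u).$$

Every smooth two-form on the plane is exact, and $Z|_{\partial U}$ goes once round $\{|z|=2\}$. So Stokes's formula also gives

$$\int_UZ^*(d\psi_S\wedge\alpha_S)=\int_{\mathbb R^2}d\psi_S\wedge\alpha_S.$$

Summing over $S$ and using Lemma 12(e),

$$I\ge\tfrac12\sqrt\kappa-C_2\delta\operatorname{area}(u),\tag{13.3}$$

where $C_2$ is independent of $u$ and $\delta$. If $C_2\delta\le1$, then (13.2) and (13.3) give $\operatorname{area}(u)\ge\sqrt\kappa/12$. $\blacksquare$

**Theorem 14.** *Let $E$ be reflexive but not UMD. Then there is a maximal monotone set $M$ over $\ell^2(E)$ that contains a Euclidean circle $\gamma$ with $\operatorname{Fill}_M(\gamma)=\infty$.*

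**Proof.** For $k\ge1$, let $E_k$, $M_k$, $\iota_k$ and $\gamma_k$ be given by Lemma 13 with $\kappa_0:=64^k$. The $\ell^2$-sum of the spaces $E_k$ is isometric to $\ell^2(E)$. Let $M$ consist of all the square-summable sequences $(m_k)$ with $m_k\in2^{-k}M_k$. This set is monotone. It contains the image $\gamma$ of $\{|z|=2\}$ under the map $z\mapsto(2^{-k}\iota_kz)_k$, which is a multiple of a linear isometry.

Let $b=(b_k)$ be square-summable and not in $M$. By [12, Lemma 6], each of the numbers

$$\inf\{Q(b_k-m_k)\colon m_k\in2^{-k}M_k\}$$

is at most $0$, and one of them is negative. Fix an element $m$ of $M$. The series $\sum_kQ(b_k-m_k)$ converges absolutely, so we can make its sum negative by changing sufficiently many of the first coordinates of $m$. Thus $M$ is maximal monotone.

The $k$th coordinate projection increases neither distance nor area. Therefore

$$\operatorname{Fill}_M(\gamma)\ge4^{-k}\operatorname{Fill}_{M_k}(\gamma_k)\ge2^k/12$$

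for every $k$. $\blacksquare$

**Theorem 15.** *Let $E$ be reflexive. Then the following conditions are equivalent.*

*(a) $E$ is UMD.*

*(b) Every maximal monotone set over $\ell^2(E)$ has the Dirichlet property with some constant.*

*(c) There exists $C$ such that $\operatorname{Fill}_M(\gamma)\le C\operatorname{length}(\gamma)^2$ for every maximal monotone set $M$ over $\ell^2(E)$ and every loop $\gamma$ in $M$.*

*(d) $\operatorname{Fill}_M(\gamma)<\infty$ for every such $M$ and $\gamma$.*

**Proof.** If $E$ is UMD then so is $\ell^2(E)$. Hence (a) implies (b) and (c), by Theorems 7 and 9. Clearly (c) implies (d), and (b) implies (d) by Lemma 8. Finally, (d) implies (a) by Theorem 14. $\blacksquare$

**Remark 16.** Pisier [11] constructed a superreflexive space that is not UMD, and such a space has an equivalent uniformly convex norm. So the set $M$ of Theorem 14 can lie over a uniformly convex space. It is not bi-Lipschitz equivalent to any convex subset of a normed space, since a cone in that subset would give a Lipschitz disc in $M$ spanning $\gamma$.

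Two refinements remain unproved. We do not know whether, for every infinite-dimensional UMD space, the filling in Theorem 9 can be taken to be a Sobolev surface in $M$ itself, as in Corollary 10. We also do not know whether $\ell^2(E)$ can be replaced by $E$ in Theorem 14. It can when $E$ is isomorphic to $\ell^2(E)$, the circle being replaced by its linear image. In our proof, the extra copies of $E$ supply the independent signs in (12.1).
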